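# The Logarithmic Regret of the Grouped Linear Bandit with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a grouped linear bandit, every action lies in one of $k$ known subspaces. When these are linearly independent and $d$-dimensional, the regret at gap $\delta$ is $\widetilde O(kd^2/\delta)$. We study what happens when the subspaces overlap and action sets may depend on the past. If each group has $d$ parameters of its own and $m$ shared ones, we prove that the minimax regret is
$$\frac{m^2+kd^2+k\,d^{3/2}m^{1/2}}{\delta}$$
up to logarithmic factors, for all $k,d,m$, small gaps and long horizons. The upper bound comes from new, efficiently computable confidence bounds. It applies to OFUL, sieved greedy and Bayesian Thompson sampling. We also show that the rate $kd^2/\delta$ can persist when the groups span only about $k^{2/3}d$ dimensions. In particular, there are fixed catalogs of order $D^{3/2}$ actions in $\mathbb R^D$ for which ignoring the features is optimal up to a logarithm. For gap-free regret, the same holds with order $D^{4/3}$ actions.

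*Key words:* stochastic linear bandit, grouped linear bandit, hybrid model, gap-dependent regret, adaptive action sets

## 1. Introduction

Hamidi and Bayati (2020) derive gap-dependent, margin-dependent and gap-free regret bounds from one quantity, the expected sum of squared instantaneous regrets. They also introduce the *grouped linear bandit* (GLB), whose actions lie in $k$ subspaces of dimension $d$. For it they reduce this quantity from $\widetilde O(k^2d^2)$ to $\widetilde O(kd^2)$. Their formulation requires the subspaces to form a direct sum, so that no group carries information about another.

Features are usually introduced to share such information. The standard example is the hybrid model of Li et al. (2010), in which every group also depends on $m$ common parameters. Here the usual confidence bounds give $\widetilde O(\min\{(m+kd)^2,\ k(m+d)^2\})$. Das and Sinha (2024) obtain sharper regret bounds under a diversity condition on the selected features. One might hope that the two parts of the model simply add, giving $m^2+kd^2$. We show that they do not, and we determine the missing term.

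**Contributions.**

1. We construct confidence bounds whose squared widths sum to $\widetilde O(\mathsf K)$, where
$$\mathsf K:=m^2+kd^2+k\,d^{3/2}m^{1/2}.$$
No condition is placed on how the action sets are generated. For $d=1$ and $k\ge m^2$, this replaces $km^2$ by $k\sqrt m$.

2. We prove a matching lower bound $\widetilde\Omega(\mathsf K/\delta)$, using Gaussian noise and two actions per round. The adversary uses the learner's error about the group parameters to conceal the shared parameter.

3. For $k$ general $d$-dimensional groups in $\mathbb R^D$, we prove the lower bound $\widetilde\Omega(d^2\min\{k,(D/d)^{3/2}\}/\delta)$. For a known catalog of $N$ actions, we prove the lower bounds $\Omega(\min\{N,D^{3/2}\}/\delta)$ and $\Omega(\sqrt{T\min\{N,D^{4/3}\}})$. Each is tight up to logarithms when the first term attains the minimum. Beyond those thresholds we do not determine the rate.

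### 1.1. Other literature

When finite action sets are fixed in advance, the regret is $\widetilde O(\sqrt{DT})$ (Auer 2002, Chu et al. 2011). The closest work on adaptive action sets is Jin (2026). It proves the gap-free rate $\widetilde\Theta(K^{1/4}\sqrt{DT})$ for $K\le D$ actions per round, drawn from the whole unit ball. Planting an action along the posterior error, and budgeting posterior variance across stages, both appear there and are used below.

The cost of adaptive designs for estimation is studied by Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023). Our feedback coordinates are in the spirit of their constructions. Hiding one good action behind many small errors is the mechanism of the misspecification lower bounds of Du et al. (2020) and Lattimore et al. (2020), although our model is correctly specified. Our confidence bounds use predictable instruments, as do Deshpande et al. (2018), and an energy inequality of the kind known for LMS filters (Hassibi et al. 1996).

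### 1.2. Organization

Section 2 gives the model. Sections 3 and 4 prove the two bounds for a shared core. Section 5 treats general groups and finite catalogs. Two auxiliary proofs are in the appendix.

## 2. Problem Formulation and Notation

The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve only absolute constants. We write $\|x\|_V^2=x^\top Vx$ and $\Lambda=\log(2T)$.

Let $\mathcal A$ be a known subset of the unit ball of $\mathbb R^D$, and let $\|\Theta^\star\|\le1$. In round $t\le T$, the environment offers a finite set $\mathcal A_t\subseteq\mathcal A$. This set may depend on $\Theta^\star$, on past actions and rewards, and on private randomness. The policy picks $A_t\in\mathcal A_t$ and observes $Y_t=\langle A_t,\Theta^\star\rangle+\varepsilon_t$, where $\varepsilon_t$ is conditionally 1-sub-Gaussian. In all lower bounds, the noise is independent standard normal.

Let $A_t^\star$ be an optimal action and $r_t=\langle A_t^\star-A_t,\Theta^\star\rangle$. The regret is $\mathbb E\sum_tr_t$. The gap $\Delta_t$ is the smallest positive suboptimality in $\mathcal A_t$, or $\infty$ if there is none. Let $\mathsf R(\mathcal A)$ be the minimax regret. Let $\mathsf R_\delta(\mathcal A)$ be the minimax regret over environments in which $\Delta_t\ge\delta$ always. The gap-dependent lower bounds assume, for a large absolute constant $C_0$, that
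$$\delta\le(2D)^{-C_0},\qquad T\ge(2D)^{C_0}\delta^{-2}.\tag{2.1}$$

**Definition 2.1 (GLB with a shared core).** Let $D=m+kd$ and $\Theta^\star=(\theta,\beta_1,\dots,\beta_k)$, with $\theta\in\mathbb R^m$ and $\beta_j\in\mathbb R^d$. An action of group $j$ has entries $z\in\mathbb R^m$ in the core, $x\in\mathbb R^d$ in block $j$, and zeros elsewhere. Its mean reward is $\langle z,\theta\rangle+\langle x,\beta_j\rangle$. The set $\mathcal A_{k,d,m}$ consists of all such actions in the unit ball.

The case $m=0$ is the GLB of Hamidi and Bayati, in block coordinates.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Suppose $X_s$ is determined before $\varepsilon_s$ is drawn, and let $Q_t=\lambda I+\sum_{s<t}X_sX_s^\top$. With probability at least $1-\zeta$, for all $t$,
$$\Big\|\sum_{s<t}X_s\varepsilon_s\Big\|^2_{Q_t^{-1}}\le\log\det(Q_t/\lambda)+2\log(1/\zeta).\tag{2.2}$$
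On every path,
$$\sum_{s<t}\min\{1,\|X_s\|^2_{Q_s^{-1}}\}\le2\log\det(Q_t/\lambda).\tag{2.3}$$

## 3. Confidence Bounds for a Shared Core

Assume $T\ge\max\{D,2\}$, since otherwise $\sum_t r_t^2\lesssim\mathsf K$ trivially.

**Theorem 3.1.** *For $\mathcal A_{k,d,m}$ there are convex sets $\mathcal C_t$, determined by the history, that all contain $\Theta^\star$ with probability at least $1-1/T$, with the following property. Let $\mathsf L_t(a)$ and $\mathsf U_t(a)$ be the minimum and maximum of $\langle a,\cdot\rangle$ on $\mathcal C_t$, both zero if $\mathcal C_t$ is empty. Then, on every path,*
$$\sum_{t\le T}\big(\mathsf U_t(A_t)-\mathsf L_t(A_t)\big)^2\lesssim\mathsf K\Lambda^4.$$
*Each bound is the value of a second-order cone program of size polynomial in $D$ and $T$.*

We first record the consequence for regret, following the ROFUL analysis of Hamidi and Bayati. With baseline $\mathsf B_t=\max_{\mathcal A_t}\mathsf L_t$, their *sieve* of rate $\alpha\in(0,1]$ consists of the actions satisfying
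$$\mathsf U_t(a)\ge\mathsf B_t+\alpha\big(\max_{\mathcal A_t}\mathsf U_t-\mathsf B_t\big).$$
OFUL and sieved greedy both select from the sieve.

**Corollary 3.1.** *Every policy that selects from the sieve satisfies $\mathbb E\sum_tr_t^2\lesssim\mathsf K\Lambda^4/\alpha^2$. Its regret is therefore $O(\Lambda^2\sqrt{\mathsf KT}/\alpha)$ and, for every $\delta>0$, at most*
$$\frac{C\mathsf K\Lambda^4}{\alpha^2\delta}+\delta\sum_t\mathbb P(\Delta_t<\delta).$$
*The same bounds, with $\alpha=1$, hold for the Bayesian regret of exact Thompson sampling under any prior on environments.*

*Proof.* Write $\omega_t=\mathsf U_t-\mathsf L_t$. If $\Theta^\star\in\mathcal C_t$, a sieved action satisfies
$$r_t\le\frac{\mathsf U_t(A_t)-\mathsf B_t}{\alpha}+\mathsf B_t-\mathsf L_t(A_t)\le\frac{\omega_t(A_t)}{\alpha}.$$
A posterior sample lies in $\mathcal C_t$ with the same probability as $\Theta^\star$. When both do, $\mathsf L_t(A_t^\star)\le\mathsf U_t(A_t)$, so $r_t\le\omega_t(A_t^\star)+\omega_t(A_t)$. These two terms have the same law. Finally, apply Theorem 3.1, Cauchy–Schwarz, and $r_t\le r_t^2/\delta+\delta\mathbb I(\Delta_t<\delta)$. ∎

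### 3.1. A filter that removes the group parameter

Set $\eta=2+\sqrt{m/d}$ and $\lambda=T^{-4}$. Fix a group and number its pulls $s=1,2,\dots$. Let
$$V_s=\lambda I+\sum_{i<s}x_ix_i^\top,\qquad \ell_s=\|x_s\|^2_{V_s^{-1}}.$$
For a scalar input sequence $f$, define residuals $w_s$ and states $h_s\in\mathbb R^d$ by
$$w_s=\frac{f_s-\langle x_s,h_s\rangle}{1+\eta\ell_s},\qquad h_{s+1}=h_s+\eta V_s^{-1}x_sw_s.\tag{3.1}$$
The choice $\eta=1$ would give recursive least squares. The larger gain makes the filter track recent data. The filter is linear in its input and its initial state.

**Lemma 3.1.**

*(a) With zero input and state $p$ at index $b$, the norm $\|h_s\|_{V_s}$ is nonincreasing, and $\sum_{s\ge b}w_s^2\le\|p\|^2_{V_b}/\eta$.*

*(b) With $h_1=0$, on every initial segment,*
$$\tfrac12\sum w_s^2\le\sum w_sf_s+\tfrac1\eta\sum f_s^2.$$
*In particular, $\sum w_s^2\le6\sum f_s^2$.*

*(c) With $h_1=0$ and $f_s=\langle x_s,p\rangle$, we have $\sum w_s^2\le\lambda\|p\|^2$.*

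*Proof.* By (3.1), $\langle x_s,h_{s+1}\rangle=f_s-w_s$. Using $\|h'\|^2-\|h\|^2\le2\langle h'-h,h'\rangle$ in the $V_s$ inner product gives
$$\|h_{s+1}\|^2_{V_{s+1}}-\|h_s\|^2_{V_s}\le2\eta w_s(f_s-w_s)+(f_s-w_s)^2.$$
For $f=0$, the right side is at most $-\eta w_s^2$, which proves (a). For (b), sum over $s$, and use $(f-w)^2\le2f^2+2w^2$ and $\eta\ge2$. Its last claim follows by Cauchy–Schwarz. For (c), starting from $p$ would give zero residuals, so linearity and (a) apply. ∎

### 3.2. The confidence set

In each group, apply the filter from $h_1=0$ to each coordinate of the core features $z_s$. Collect the residuals into a vector $u_s\in\mathbb R^m$. This vector is known before the reward of that pull. Indexing by rounds, let
$$W_t=I+\sum_{s<t}u_su_s^\top,\qquad\Sigma_t=I+\sum_{s<t}A_sA_s^\top.$$
Lemma 3.1(b) gives $\sum_s\|u_s\|^2\le6T$, so $\log\det W_t\lesssim m\Lambda$.

For a dyadic interval $B=[b,b')$ of one group's pull numbers, put $G_B=\eta^2\sum_{s\in B}\ell_s/(1+\ell_s)$. Let $\mathcal C_t$ consist of all $\Theta$ in the unit ball whose errors $e_s=Y_s-\langle A_s,\Theta\rangle$, $s<t$, satisfy the following conditions for a large constant $C$.

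- **(C1)** $\|\sum_{s<t}A_se_s\|^2_{\Sigma_t^{-1}}\le CD\Lambda$.
- **(C2)** $\|\sum_{s<t}u_se_s\|^2_{W_t^{-1}}\le Cm\Lambda$.
- **(C3)** For every group and every completed dyadic interval $B=[b,b')$, the filter run on $e$ from state zero at index $b$ ends in a state $h^B(e)$ with $\|h^B(e)\|^2_{V_{b'}}\le C\Lambda(G_B+\sqrt\lambda)$.

Each condition bounds the norm of an affine function of $\Theta$. The next lemma is proved in the appendix.

**Lemma 3.2.** *With probability at least $1-1/T$, we have $\Theta^\star\in\mathcal C_t$ for all $t$.*

*Proof of Theorem 3.1.* Let $(q,p_1,\dots,p_k)$ be the difference of two points of $\mathcal C_t$. Its norm is at most 2. Let $F_s$ be its inner product with $A_s$. Condition (C1) gives $\sum_{s<t}F_s^2\lesssim D\Lambda$.

*Step 1: the core.* Run the filter on $F$ in every group. By linearity and Lemma 3.1(c), the residuals are
$$w_s=\langle u_s,q\rangle+w_s',\qquad\sum_s(w'_s)^2\le4\lambda.$$
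By (C2),
$$\sum_{s<t}w_sF_s\lesssim\|q\|_{W_t}\sqrt{m\Lambda}+1.$$
Summing Lemma 3.1(b) over the groups yields $\|q\|^2_{W_t}\lesssim\|q\|_{W_t}\sqrt{m\Lambda}+D\Lambda/\eta+1$. Hence
$$\|q\|^2_{W_t}\lesssim\Lambda\,(m+kd/\eta).\tag{3.2}$$
This is trivial when $m=0$. The $kd$ group parameters now enter the radius only after division by $\eta$.

*Step 2: one width.* Suppose $A_t$ is pull $s$ of its group. By (3.1), $F_t=(1+\eta\ell_s)w_s+\langle x_s,h_s\rangle$. Partition $[1,s)$ into $O(\Lambda)$ dyadic intervals $B=[b,b')$. By linearity, $h_s$ is the sum of the states $h^B(F)$, each propagated with zero input from $b'$ to $s$.

Let $\phi_{B,s}$ be the largest residual at index $s$ of a zero-input run started at $b'$ from a state of unit $V_{b'}$-norm. Summing Lemma 3.1(a) over a $V_{b'}$-orthonormal basis gives
$$\sum_{s\ge b'}\phi_{B,s}^2\le d/\eta.\tag{3.3}$$
If $\eta\ell_s\le1$, then (3.2), (C3) and $|F_t|\le2$ imply
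$$F_t^2\lesssim\Lambda\Big(m+\frac{kd}\eta\Big)\min\{1,\|u_t\|^2_{W_t^{-1}}\}+\lambda+\Lambda^2\sum_B\phi^2_{B,s}\,(G_B+\sqrt\lambda).$$
The right side does not depend on the two points, so it bounds the squared width.

*Step 3: summation.* By (2.3), each group has $\sum_s\ell_s/(1+\ell_s)\lesssim d\Lambda$. So each group has $O(\eta d\Lambda)$ pulls with $\eta\ell_s>1$, and $\sum_BG_B\lesssim\eta^2d\Lambda^2$ over all its completed dyadic intervals. There are at most $2T$ such intervals overall. By (2.3) and (3.3), the squared widths sum to at most
$$C\Lambda^4\big(m^2+mkd/\eta+\eta kd^2\big)\lesssim\mathsf K\Lambda^4.\qquad∎$$

## 4. A Matching Lower Bound

**Theorem 4.1.** *Under (2.1), $\mathsf R_\delta(\mathcal A_{k,d,m})\gtrsim\mathsf K/(\delta\Lambda^3)$. Together with Corollary 3.1, this gives*
$$\mathsf R_\delta(\mathcal A_{k,d,m})=\widetilde\Theta\Big(\frac{m^2+kd^2+k\,d^{3/2}m^{1/2}}{\delta}\Big).$$

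We use the following conventions.

- Regret increases with $T$, so we take the smallest $T$ allowed by (2.1).
- We allow action norms $O(D+\Lambda)$ and parameter norms $O(\delta(D+\Lambda))$. By (2.1), reciprocal rescaling puts both in the unit ball.
- A *likely* event fails with probability at most $T^{-3}$.
- The usual two-point argument gives $\mathsf R_\delta\gtrsim1/\delta$. We may therefore assume that the number $M$ of tests below exceeds a large constant.

### 4.1. Test schedules

Reserve one coordinate for a *safe* action of mean $2\delta$, and put $n=\lceil\delta^{-2}\rceil$. A *schedule* runs $M\lesssim D^2$ tests in order. During a test it offers the safe action and one test action, which may change after each of its pulls. The test ends after $n$ such pulls. When the schedule finishes or aborts, only the safe action is offered.

The *record* lists the test actions, their rewards and any auxiliary variables declared part of it. The schedule advances only on test pulls, so the record can be generated in advance, independently of the policy.

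A law $P_0$ of the record is *realizable* if, up to total variation $M^{-5}$, it is produced by a random environment in which every test action has mean at most $\delta$. A law $P_i$ of the record through test $i$ is realizable if the same holds, except that the actions of test $i$ have mean at least $3\delta$ and the schedule stops after it. These environments have gap at least $\delta$. Likely bounds on means and norms suffice: the environment can discard an oversized parameter, and can stop before offering an action that violates a bound.

Write $P\preccurlyeq Q$ if $\int(dP)^2/dQ\lesssim1$. By Cauchy–Schwarz, this implies $Q(E)\gtrsim P(E)^2$ for every event $E$.

**Lemma 4.1.** *Suppose $P_0,\dots,P_M$ are realizable and $P_0$ aborts with probability at most $1/4$. Suppose that, on the record through test $i$, we have $P_0\preccurlyeq Q_i\preccurlyeq P_i$ for some law $Q_i$. Then $\mathsf R_\delta\gtrsim M/\delta$.*

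*Proof.* Say that the policy *stalls at $i$* if $i$ is the first test in which it plays the safe action $\lfloor T/2M\rfloor$ times. Without a stall or an abort, all tests finish by round $T$. So if a stall has $P_0$-probability at most $1/2$, the regret under $P_0$ is $\gtrsim Mn\delta$.

Otherwise, a stall at some $i$ has $P_0$-probability at least $1/(2M)$. Its $P_i$-probability is then $\gtrsim M^{-4}$. The regret in that environment is $\gtrsim\delta TM^{-5}$, which is at least $M/\delta$ by (2.1). ∎

For normal densities $p=\mathcal N(0,a)$ and $p'=\mathcal N(\mu,b)$ with $2b>a$,
$$\int\frac{p^2}{p'}=\frac{b}{\sqrt{a(2b-a)}}\exp\frac{\mu^2}{2b-a}.\tag{4.1}$$
For the rest of this section, $P_0$ has parameter zero outside the safe coordinate. Its test rewards are independent standard normals.

**Lemma 4.2.** *Suppose $Q$ generates everything except rewards by the same rule as $P_0$. Suppose that under $Q$, each reward given the preceding record is $\mathcal N(\mu,1+v)$, where $0\le v\le\delta^2$ and $\sum\mu^2\lesssim1$ on every path. Then $P_0\preccurlyeq Q$.*

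*Proof.* By (4.1), each reward contributes a conditional factor of at most $\exp(v^2+\mu^2)$. Also, $\sum v^2\le Mn\delta^4\lesssim1$. ∎

We repeatedly use the update
$$\hat h\leftarrow\hat h+\frac{\Gamma x\,Y}{1+x^\top\Gamma x},\qquad\Gamma\leftarrow\Gamma-\frac{\Gamma xx^\top\Gamma}{1+x^\top\Gamma x}.\tag{4.2}$$
It has two properties.

- **(G1)** If $h\sim\mathcal N(\hat h,\Gamma)$ and $Y=\langle x,h-\hat h\rangle+\varepsilon$, then (4.2) is the posterior update, and $Y\sim\mathcal N(0,1+x^\top\Gamma x)$.
- **(G2)** Under $P_0$, $\hat h$ has centered, conditionally normal increments whose covariances sum to at most the initial $\Gamma$. If it starts from $(0,\tau^2I)$, its component along any direction independent of the rewards is $\tau^2$-sub-Gaussian.

### 4.2. One slot

A *slot* is a run of tests that produces vectors $x=(x^0,y)\in\mathbb R\times\mathbb R^{d-1}$. When the slot is *active*, its rewards are $\langle x,\pi-b\rangle+\varepsilon$. Here $\pi$ is hidden, and $b=(b^0,b')$ is an offset determined by the current record. The slot aborts if $|b^0|>\delta/2$. Let $C_1$ be a large constant.

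**Small dimension, $d\le C_1\Lambda$.** There is one test, with $x=(1,0)$ and $\pi=(4\delta,0)$.

**Large dimension, $d>C_1\Lambda$.** Let $\tau=40\delta/\sqrt{d-1}$, and let $\pi=(\delta,\pi')$ with $\pi'\sim\mathcal N(0,\tau^2I)$. There are $H=\lfloor cd^2\rfloor$ tests. Each draws a fresh $y$ uniformly from the unit sphere. Maintain $(\hat\pi,\Gamma)$ by (4.2) with regressor $y$, starting from $(0,\tau^2I)$. Before each pull, set
$$x^0=-\frac{\langle y,\hat\pi-b'\rangle}{\delta-b^0}.$$
The active mean reward is then $\langle y,\pi'-\hat\pi\rangle$.

Abort if $|x^0|>C\sqrt{\Lambda/d}$, or if $n\sum yy^\top\preceq\tau^{-2}I$ fails, where the sum runs over the tests so far. The second abort is unlikely for small $c$. Indeed, $n\tau^2\lesssim1/d$, and it is likely that $\|\sum yy^\top\|\lesssim(H+d+\Lambda)/d$ (Vershynin 2018, Theorem 4.6.1).

In both cases, a slot has $\gtrsim d^2/\Lambda^2$ tests. Its pulls satisfy $\|x\|\le2$ and
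$$\sum xx^\top\preceq Cnd\Lambda\,I.\tag{4.3}$$

**Lemma 4.3.** *Suppose the record before an active slot satisfies the conditions of Lemma 4.2 with $\mu=0$, and $\pi$ is independent of it. For each test $i$ of the slot, an environment that knows $\pi$ can produce a law $P_i$ with $P_0\preccurlyeq Q_i\preccurlyeq P_i$ for some $Q_i$. Under $P_i$, it is likely that $\|\pi\|\le100\delta$, that earlier tests of the slot have mean at most $\delta$, and that test $i$ has mean at least $3\delta$.*

*Proof.* In small dimension, the mean is $4\delta-b^0$, and Lemma 4.2 applies directly.

In large dimension, let $Q_i$ be the active law with independently drawn directions $y$. By (G1) and Lemma 4.2, $P_0\preccurlyeq Q_i$. Given the record, each mean reward is centered normal with variance at most $\tau^2$. Since $C_1$ is large, the bounds on these means and on $\|\pi\|$ are likely, and $n\tau^2\le1/4$.

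To obtain $P_i$, change only the draw of $y$ in test $i$. At that moment, $\Gamma\succeq\tau^2I/2$. So we can write $\pi'-\hat\pi=g+g'$, with independent
$$g\sim\mathcal N(0,\tau^2I/2),\qquad g'\sim\mathcal N(0,\Gamma-\tau^2I/2).$$
The environment samples $g$ given $\pi'$ and uses $y=g/\|g\|$. Given the record, this direction is still uniform and is independent of $\rho=\|g\|$.

Let $X=\langle y,\pi'-\hat\pi\rangle$ and $v=y^\top\Gamma y$ at the start of the test. Under $Q_i$, $X\sim\mathcal N(0,v)$. Under $P_i$ and given $\rho$, $X\sim\mathcal N(\rho,v-\tau^2/2)$. Under both laws, the record of the test is the same function of $X+\varepsilon_1,\dots,X+\varepsilon_n$, whose average is sufficient. By (4.1) and convexity,
$$\int\frac{(dQ_i)^2}{dP_i}\le3\,\mathbb E\,e^{2n\rho^2}=3(1-2n\tau^2)^{-(d-1)/2}\lesssim1.$$

After $j\le n$ pulls, the mean reward is $(X-v\sum_{l\le j}\varepsilon_l)/(1+jv)$. It is likely that $\rho\ge20\delta$ and that the other terms in the numerator are $O(\tau\sqrt\Lambda)$. The mean is then at least $3\delta$. ∎

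Now take $b=0$, and place $\pi$ directly in the coordinates of the active slot. By (G2), aborts are unlikely under $P_0$. With one slot per group, Lemmas 4.1 and 4.3 give $\mathsf R_\delta\gtrsim kd^2/(\delta\Lambda^2)$. One slot in the core gives $\mathsf R_\delta\gtrsim m^2/(\delta\Lambda^2)$. Reserving the safe coordinate costs only a constant factor.

### 4.3. Many slots per group

It remains to fit about $\sqrt{m/d}$ slots into each group. With $C_2$ large and then $c$ small, set
$$S=\Big\lfloor c\sqrt{\frac m{d\Lambda}}\Big\rfloor,\qquad p=\lceil C_2Sd\Lambda\rceil,\qquad s=\frac{202\,\delta}{\sqrt p}.$$
If $S=0$, the $kd^2$ term already suffices. Otherwise, give each of $S$ stages its own block $\mathbb R^p$ of the core and two further scalar coordinates of the core. Each stage runs one slot for each group $j=1,\dots,k$, in order.

**The schedule.** Maintain $(\hat\beta_j,\Gamma_j)$ by (4.2) over all test pulls of group $j$, starting from $(0,2s^2I)$. By (4.3) and the choice of $p$, we always have $\Gamma_j\succeq s^2I$.

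At the start of a slot, draw and record a standard Gaussian matrix $\Xi\in\mathbb R^{p\times d}$. Also start a second copy of (4.2) from $(\hat\beta_j,\Gamma_j-s^2I)$. Its running mean is the offset $b$. When the slot produces $x$, the test action has:

- $x$ in block $j$;
- $\Xi x$ in the block of the current stage;
- $-\langle x,\hat\beta_j\rangle/\delta$ and $-\langle x,b\rangle/\delta$ in that stage's two scalar coordinates.

Abort if this action has norm above $C(D+\Lambda)$. Property (G2), applied to $\hat\pi$, $\hat\beta_j$ and $b$, and the usual bound on $\|\Xi\|$ show that aborts are unlikely under $P_0$.

**The alternative for stage $\sigma$ and group $J$.** Draw independent $\beta_j\sim\mathcal N(0,2s^2I)$. In the block of stage $\sigma$, place an independent $q$, uniform on the sphere of radius $s$. Give the value $\delta$ to the first scalar coordinate of every earlier stage and to the second scalar coordinate of stage $\sigma$. All other core coordinates, except the safe one, are zero. We check the three kinds of slot in turn.

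*Earlier stages.* The mean reward is $\langle x,\beta_j-\hat\beta_j\rangle$, so (G1) applies. In particular, at the start of stage $\sigma$ the $\beta_j$ are conditionally independent with laws $\mathcal N(\hat\beta_j,\Gamma_j)$.

*Stage $\sigma$, groups $j<J$.* Split $\beta_j=g_j+\beta_j'$ into conditionally independent parts
$$g_j\sim\mathcal N(0,s^2I),\qquad\beta_j'\sim\mathcal N(\hat\beta_j,\Gamma_j-s^2I).$$
The environment samples $g_j$ given $\beta_j$. It then draws $\Xi$ from the standard Gaussian law conditioned on $\Xi^\top q=-g_j$.

Since $\|q\|=s$, the unconditioned law of $\Xi^\top q$ is exactly that of $-g_j$. Hence $\Xi$ is standard Gaussian and is independent of $q$, $\beta'_j$ and the earlier record. The mean reward is
$$\langle x,\beta_j\rangle+\langle\Xi x,q\rangle-\langle x,b\rangle=\langle x,\beta_j'-b\rangle,$$
so (G1) applies again.

Up to this point the conditions of Lemma 4.2 hold with $\mu=0$ and $v\le8s^2$. It is likely that all means are at most $\delta$. Given the record and $\beta_J$, the vector $q$ is still uniform on its sphere.

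*Stage $\sigma$, group $J$.* Given $\beta_J$, define a joint law of $(\pi,\Xi,q)$ as follows. Draw $\pi$ as in Section 4.2, and draw a standard Gaussian $\Xi$ independently. Then draw $q$ uniformly from
$$\{q:\ \|q\|=s,\ \Xi^\top q=\pi-\beta_J\},$$
or from the whole sphere if this set is empty. By rotation invariance, the marginal of $q$ is uniform. The environment can therefore sample $(\pi,\Xi)$ from this law conditionally on its actual $q$. Given the record, $\pi$ and $\Xi$ then have their prescribed independent laws.

It is likely that $\|\pi\|\le100\delta$, that $\|\beta_J\|\le\delta$, and that the least singular value of $\Xi$ is at least $\sqrt p/2$. The least-norm solution then has norm at most $s$, so the displayed set is nonempty. The mean reward is $\langle x,\pi-b\rangle$, so the slot is active. The laws supplied by Lemma 4.3 are therefore realizable.

The schedule has $M\gtrsim Skd^2/\Lambda^2\gtrsim kd^{3/2}m^{1/2}/\Lambda^3$ tests. Lemma 4.1 completes the proof of Theorem 4.1. ∎

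## 5. General Groups and Finite Catalogs

For any $k$ subspaces of dimension $d$, a separate regression in each subspace gives regret $\widetilde O(kd^2/\delta)$, by (2.2) and (2.3). For $N$ actions, UCB ignores the features and has regret $O(N\log(NT)/\delta)$ and $O(\sqrt{NT\log(NT)})$. Both policies discard all shared structure. We show that they can be optimal even when the overlap is extensive.

**Theorem 5.1.** *Under (2.1), for every $k$ and $d\le D$ there are $k$ subspaces of $\mathbb R^D$, each of dimension at most $d$, whose union satisfies*
$$\mathsf R_\delta\gtrsim\frac{d^2\min\{k,(D/d)^{3/2}\}}{\delta\Lambda^3}.$$

**Theorem 5.2.** *Let $N\ge2$.*

*(a) Under (2.1), some $\mathcal A\subset\mathbb R^D$ with $|\mathcal A|\le N$ has $\mathsf R_\delta(\mathcal A)\gtrsim\min\{N,D^{3/2}\}/\delta$.*

*(b) If $T\ge CD^2$, some $\mathcal A\subset\mathbb R^D$ with $|\mathcal A|\le N$ has $\mathsf R(\mathcal A)\gtrsim\sqrt{T\min\{N,D^{4/3}\}}$.*

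When $\nu\ge4$ is a power of 4, $\mathbb R^\nu$ has $\nu/2$ orthonormal bases such that vectors from different bases have inner product $\pm\nu^{-1/2}$ (Calderbank et al. 1997). As in de Caen (2000), add one coordinate per basis. Give each vector the value $\nu^{-1/4}$ in the coordinate of its basis, and normalize. This produces $\nu^2/2$ unit vectors $\xi_j\in\mathbb R^{3\nu/2}$ with
$$|\langle\xi_j,\xi_{j'}\rangle|=\kappa:=\frac1{1+\sqrt\nu}\qquad(j\ne j').$$

Our catalogs use $S$ stage blocks of dimension $3\nu/2$ and $k$ further coordinates, with scalar parameters $\beta_j$. The action $a(\sigma,j,\gamma)$, for $\gamma\in\{-1,0,1\}$, has $\gamma\xi_j$ in block $\sigma$ and a one in coordinate $j$. We may assume that $\nu$ is large, since bounded cases follow from two-point arguments.

### 5.1. Gap-dependent regret on a catalog

The following lemma is proved in the appendix.

**Lemma 5.1.** *Let $X,X'$ be centered, with $\mathbb Ee^{X^2/w}\le2$ and $\mathbb Ee^{X'^2/w}\le2$ for some $w\le1/2$. Let $p,p'$ be their densities after adding an independent standard normal. Then $\int p^2/p'\le1+Cw^2$.*

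*Proof of Theorem 5.2(a).* Take $k=\nu^2/2$ and $S=\lfloor\nu/200\rfloor$, and add a safe action. The dimension is $O(\nu^2)$ and the catalog has $O(\nu^3)$ actions. So we can choose $\nu^3\asymp\min\{N,D^{3/2}\}$. There is one test for each pair $(\sigma,j)$, in lexicographic order.

Under $P_0$, the stage blocks of the parameter vanish and the $\beta_j$ are independent $\mathcal N(0,1/(Sn))$. Test $(\sigma,j)$ offers $a(\sigma,j,\gamma)$ with a fair sign $\gamma$. Before stage $\sigma$, the posterior of $\beta_j$ is $\mathcal N(\hat\beta_j,v)$, with $1/(2Sn)\le v\le1/(Sn)$.

For alternative $(\sigma,J)$, keep the law of $\beta$ and the earlier stages. Put $4\delta\zeta\xi_J$ in block $\sigma$, where $\zeta$ is a fair sign, and use $\gamma=\zeta$ in test $(\sigma,J)$. We condition on the sign used in this test under both laws.

For test $(\sigma,j)$ with $j<J$, let $\chi=\operatorname{sign}(\beta_j-\hat\beta_j)$ with probability $4\delta\kappa/\sqrt{2v/\pi}$. This probability is at most one by the choice of $S$. Otherwise, let $\chi$ be an independent fair sign. Use
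$$\gamma=-\chi\,\zeta\operatorname{sign}\langle\xi_j,\xi_J\rangle.$$
Given the record, $\gamma$ is fair. The mean reward is $\beta_j-4\delta\kappa\chi$, and its conditional expectation given $\gamma$ is exactly $\hat\beta_j$.

The average of the $n$ rewards is sufficient. After centering and multiplying by $\sqrt n$, Lemma 5.1 applies with $w\asymp1/S$. These tests together contribute a factor of at most $(1+C/S^2)^k\lesssim1$ to $\int(dP_0)^2/dP_{(\sigma,J)}$. By (4.1), test $(\sigma,J)$ contributes at most $e^{16n\delta^2}\lesssim1$.

Finally, $\max_j|\beta_j|\le\delta/2$ except with probability $2ke^{-S/8}$. All the laws are therefore realizable, and Lemma 4.1 applies with $M=Sk\asymp\nu^3$. ∎

### 5.2. General groups

*Proof of Theorem 5.1.* If $\min\{k,(D/d)^{3/2}\}$ is bounded, use a single slot. If $d\lesssim\Lambda$, use the lines through the actions of Theorem 5.2(a). Otherwise, choose $\nu\asymp\min\{k^{1/3},(D/d)^{1/2}\}$ and a slot dimension $d_0\asymp d$, both with small constants. Let $p_0=Cd_0$ and $S=\lfloor c\nu/\Lambda\rfloor$. If $S=0$, then $\nu^2$ slots in disjoint coordinates suffice.

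For $S\ge1$, repeat Section 4.3 with $\nu^2/2$ blocks of dimension $d_0$, making these substitutions:

- The slot of block $j$ uses $\Xi=\xi_j\otimes O$, where $O\in\mathbb R^{p_0\times d_0}$ is standard Gaussian.
- The alternative uses $q=\xi_J\otimes q_0$, with $q_0$ uniform on the sphere of radius $202\delta/\sqrt{p_0}$.
- The scale is $s=\kappa\|q_0\|$.

For $j\ne J$, we have $\Xi^\top q=\pm\kappa O^\top q_0\sim\mathcal N(0,s^2I)$. For $j=J$, we have $\Xi^\top q=O^\top q_0$. Also, $s^2\le202^2\delta^2/(C_2Sd_0\Lambda)$ for small $c$. So the argument of Section 4.3 goes through, with the conditioning carried out on $(O,q_0)$.

The actions of each slot now lie in a fixed subspace of dimension $p_0+d_0+2\le d$. There are $S\nu^2/2\asymp\nu^3/\Lambda$ slots, and the ambient dimension is $O(\nu^2d)$. Lemma 4.1 gives the claim. ∎

### 5.3. Gap-free regret on a catalog

*Proof of Theorem 5.2(b).* Take $S=\sqrt\nu$ and $k=\nu^{3/2}$. The dimension is $O(\nu^{3/2})$ and the catalog has $O(\nu^2)$ actions. So we can choose $Sk\asymp\min\{N,D^{4/3}\}$. Each stage lasts $T_0=\lfloor T/S\rfloor$ rounds. For a small $c$, set
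$$\epsilon=c\sqrt{Sk/T},\qquad s=\kappa\epsilon,\qquad v=4Ss^2.$$
Draw independent $\beta_j\sim\mathcal N(0,v)$. Put $\epsilon\xi_{J_\sigma}$ in block $\sigma$, where the $J_\sigma$ are independent and uniform on $\{1,\dots,k\}$.

A standard normal variable can be written as $\gamma+e$, where $\gamma\in\{-1,0,1\}$, each of $\pm1$ has probability $1/10$, and $e$ is symmetric given $\gamma$. Indeed, its density exceeds $1/20$ on $[-2,2]$. So with probability $1/5$ it is uniform on that interval, and we let $\gamma$ be its sign. Otherwise we let $\gamma=0$.

*One stage.* Write $J=J_\sigma$. Call $j$ *live* if its actions were pulled at most $2T/k$ times before the stage. At least $k/2$ indices are live. Condition on the history and on all earlier variables $J,\gamma,e$.

By induction, the $\beta_j$ are conditionally independent normals, independent of $J$. Each earlier stage removed variance $s^2$ from a live index, and each pull removed at most $v^2$. The variance of a live index is thus at least
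$$v-Ss^2-2v^2T/k\ge v/2\ge s^2.$$
For live $j$, we can therefore split off an independent $\mathcal N(0,s^2)$ part:
$$\beta_j=\beta'_j-\operatorname{sign}\langle\xi_j,\xi_J\rangle\;s\,(\gamma_j+e_j).$$
The environment samples this split given $\beta_j$ and $J$. For other $j$, put $\gamma_j=0$. It offers $\{a(\sigma,j,\gamma_j)\}_{j\le k}$ throughout the stage. Conditioning on $J,\gamma,e$ and the new rewards continues the induction.

The mean of action $j$ is
$$b_j+\gamma_j(\epsilon-s)\,\mathbb I(j=J).$$
Here $b_j=\beta'_j-\operatorname{sign}\langle\xi_j,\xi_J\rangle\,se_j$ for live $j$, and $b_j=\beta_j$ otherwise. By the symmetry of $e_j$, the index $J$ is independent of $(b,\gamma)$.

*The regret.* Condition also on $(b,\gamma)$. Let $n_j$ be the expected number of pulls of $j$ during the stage if the means were $b$. By Pinsker's inequality, the expected number when $J=j$ is at most $n_j+T_0\epsilon\sqrt{n_j}/2$. The average of this over $j$ is at most $T_0(1/k+c/2)$.

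Since $\mathbb P(\gamma_J=1)\ge1/20$, the stage has in expectation at least $T_0/40$ rounds in which $\gamma_J=1$ and $J$ is not pulled. With probability at least $0.999$, we have $\max_j|\beta_j|\le\epsilon/8$, because $v\le4\epsilon^2/S$. On this event, each such round costs at least $\epsilon/2$.

Also, $\mathbb E\|\Theta^\star\|^2\lesssim D^2/T$. So $\|\Theta^\star\|\le1/\sqrt2$ with probability at least $0.999$, and rescaling by $\sqrt2$ meets both norm bounds. Discarding the two exceptional events leaves regret $\gtrsim\epsilon T\asymp\sqrt{SkT}$. ∎

**Remark 5.1.** For larger catalogs of polynomial size, the best upper bounds we know are $\widetilde O(D^2/\delta)$ (Abbasi-Yadkori et al. 2011) and $\widetilde O(D^{3/4}\sqrt T)$ (Jin 2026). We leave the gaps between these and Theorem 5.2 open.

## Appendix. Additional Proofs

### A.1. Proof of Lemma 3.2

At $\Theta^\star$ we have $e=\varepsilon$, so (C1) and (C2) follow from (2.2).

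For (C3), fix a group and a starting index. Write the filter as $h_{s+1}=\bar h_s+g_s\varepsilon_s$, where $\bar h_s$ is the result of the zero-input step and $g_s=\eta V_s^{-1}x_s/(1+\eta\ell_s)$. Then
$$\|\bar h_s\|_{V_{s+1}}\le\|h_s\|_{V_s},\qquad\|g_s\|^2_{V_{s+1}}\le\frac{\eta^2\ell_s}{1+\ell_s}.$$
Let $E$ be the maximum of $\|h_s\|^2_{V_s}$ over $b\le s\le b'$, and put $X_s=\bar h_s^\top V_{s+1}g_s$. Expanding the square gives
$$E\le2\max_{i\in B}\Big|\sum_{b\le s\le i}X_s\varepsilon_s\Big|+G_B\max_s\varepsilon_s^2,\qquad\sum_{s\in B}X_s^2\le EG_B.$$
With probability $1-T^{-C}$, we have $\max_s\varepsilon_s^2\lesssim\Lambda$. On that event, $E$ is at most polynomial in $T$.

Apply the scalar case of (2.2), with a union bound over the at most $kT$ starting points. This gives
$$E\lesssim\sqrt{\Lambda(\lambda+EG_B)}+\Lambda G_B,$$
and hence $E\lesssim\Lambda(G_B+\sqrt\lambda)$. ∎

### A.2. Proof of Lemma 5.1

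Let $\varphi$ be the standard normal density, and put $f=p/\varphi$ and $f'=p'/\varphi$. By Jensen's inequality,
$$f'(y)=\mathbb E\,e^{yX'-X'^2/2}\ge e^{-w/2}\ge1/2.$$
For independent $X$ and $X'$, we have $\int ff'\varphi=\mathbb E\,e^{XX'}$. This equals $1+O(w^2)$, because $\mathbb E[XX']=0$ and
$$|e^{XX'}-1-XX'|\le X^2X'^2e^{(X^2+X'^2)/2}.$$
The same estimate holds for $\int f^2\varphi$ and $\int f'^2\varphi$. Therefore
$$\int\frac{p^2}{p'}=1+\int\frac{(f-f')^2}{f'}\,\varphi\le1+Cw^2.\qquad∎$$

## References

- Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Auer P (2002) Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Calderbank AR, Cameron PJ, Kantor WM, Seidel JJ (1997) $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75.
- Chu W, Li L, Reyzin L, Schapire R (2011) Contextual bandits with linear payoff functions. *AISTATS*.
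- Das N, Sinha G (2024) Linear contextual bandits with hybrid payoff: Revisited. arXiv:2406.10131.
- de Caen D (2000) Large equiangular sets of lines in Euclidean space. *Electron. J. Combin.* 7.
- Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. *ICML*.
- Du S, Kakade S, Wang R, Yang L (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Hamidi N, Bayati M (2020) A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.
- Hassibi B, Sayed AH, Kailath T (1996) $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44.
- Jin T (2026) Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
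- Lattimore T (2023) A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li L, Chu W, Langford J, Schapire R (2010) A contextual-bandit approach to personalized news article recommendation. *WWW*.
- Lin L, Ying M, Ghosh S, Khamaru K, Zhang CH (2023) Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.
- Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.
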